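# The Price of the Private Branch: Optimal Disentangled Federated Learning with Stateless Clients via Nested Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Disentangled federated learning (DFL) aggregates a shared branch of each client model and keeps a private branch on the device. Its convergence theorem needs strongly convex local problems and leaves an error term that does not decay. Two obstacles stand in the way of an optimal rate: 1) the best private branch can change quickly when the shared branch moves, which defeats variance reduction; 2) the private branches of unsampled clients become stale. We overcome both by letting a sampled client rebuild its private branch from a few earlier shared models. The method takes
$$O\!\left(\frac nK+\Big(1+\frac{\sqrt{n\min\{n,\kappa,\Lambda\}}}{K}\Big)\frac{L\Delta}{\epsilon^2}\right),\qquad n=\min\{N,B^2\},$$
rounds to reach $\epsilon$-stationarity. Here $K$ of $N$ clients participate per round, $L$ is the smoothness constant, $\Delta$ is the initial gap, $B$ is the dissimilarity, $\kappa\in[1,\infty]$ is the private condition number, and $\Lambda\ge1$ is the weight of the private gradients in the stationarity measure. Clients keep no state. We also prove a matching lower bound for zero-respecting algorithms, valid for small $\epsilon$ once $n$ and $\kappa$ exceed a constant.

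## 1. Introduction

Luo et al. (2022) handle attribute skew in federated learning by giving each client two branches. The server aggregates the invariant (shared) branch, while the domain-specific (private) branch stays local. Their objective $f$ is the average client loss after each private branch has been minimized out. Under $B$-local dissimilarity, their main theorem states that
$$\frac1T\sum_{t<T}\|\nabla f(\omega_c^t)\|^2\le\frac{\Delta}{\alpha T}+\beta\epsilon_s^2-\eta_c\epsilon_c^2 .$$
We have restored the square that appears in their proof. The constants $\epsilon_s,\epsilon_c$ bound the gradients of two regularizers, so the last two terms do not decay with $T$. The theorem also needs strong convexity of the local problems in the shared branch, and a condition $\alpha>0$ that ties $B$ to the number of sampled clients.

Without a private branch, variance reduction lowers the number of client contacts per unit of progress from $N$ to $\sqrt N$. A private branch appears to destroy this gain. If it has condition number $\kappa$, the reduced client losses are only $O(\kappa L)$-smooth, and standard variance reduction pays $\kappa\sqrt N$. If it has no curvature, the client gradients at the private minimizers can jump. We determine how much of this cost is necessary, using two ideas.

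**Charging variance to private progress.** A large change in a client's shared gradient comes with a decrease of its loss in the private step. This decrease pays for the sampling variance, and the factor $\kappa$ becomes $\sqrt\kappa$.

**Nested reconstruction.** When curvature is weak or absent, we define the private branch at time $t$ by a short chain of proximal problems that follows the binary expansion of $t$. The resulting trajectory is as stable as if the client had trained in every iteration. Yet a client that has never participated can compute its current point from logarithmically many shared models.

Our contributions are the following.

- For the criterion $\|\nabla f\|\le\epsilon$ of Luo et al., we prove that $O(B^2+B\min\{B,\sqrt\kappa\}L\Delta/\epsilon^2)$ transmitted vectors suffice. There is no error floor, no convexity assumption on the shared branch, and no condition on $K$.
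- For joint stationarity of the shared branch and all private branches, we prove that $O(n+\sqrt n\,L\Delta/\epsilon^2)$ vectors suffice with no curvature assumption.
- Both results are cases of one theorem. We show that its dependence on all parameters is optimal for zero-respecting algorithms, even those with unlimited memory, message length and local work.

## 2. Related Work

**Partial personalization** has been analyzed in two forms. 1) *Stateful methods* include FedAlt and FedSim (Pillutla et al., 2022) and the sharper FedAvg-P and Scaffold-P (Chen et al., 2023). Their guarantees weight the private gradients by $K/N$. We borrow from Pillutla et al. the device of defining virtual private iterates for unsampled clients. 2) *Stateless methods* recompute the private branch from the current shared model (Singhal et al., 2021; Mishchenko et al., 2025). The latter work proves convergence under cocoercivity and a common optimum. The $B$-dissimilarity condition and the use of local proximal terms go back to FedProx (Li et al., 2020).

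**Variance reduction** gives the rate $\sqrt N\,L\Delta/\epsilon^2$ for smooth finite sums (Fang et al., 2018; Li et al., 2021), and has been extended to difference-of-convex problems (Nguyen et al., 2025). Our server estimator is the nested estimator of Zhou et al. (2018), arranged on a binary tree as in Asi et al. (2021). Allen-Zhu and Yuan (2016) and Allen-Zhu (2017) showed that variance can be controlled by the product of the upper and lower curvatures. Theirs is the closest precedent for our factor $\sqrt\kappa$. The new algorithmic ingredient here is the private trajectory on the tree.

**Lower bounds** for nonconvex problems rest on the zero-chains of Carmon et al. (2020). Patel et al. (2022) use them for distributed methods. Peng et al. (2026) proved the bound $\Omega(\sqrt N\,L\Delta/\epsilon^2)$ for individually smooth finite sums without private variables, against all randomized algorithms. We follow their idea of spreading each link of the chain thinly over all components. We add private variables that make each link cheaper to hide, while keeping $B$-dissimilarity.

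## 3. Disentangled Federated Learning with Nested Reconstruction

### 3.1. Definition of the Problem

Client $k\in\{1,\dots,N\}$ has a loss $h_k(u,v_k)$. The shared branch $u$ and the private branch $v_k$ are the parameters $\omega_c$ and $\omega_{k,s}$ of Luo et al. As in their objective, $h_k$ is a fixed function, and it may include regularizers. Write $\mathbb E_k=\frac1N\sum_k$ and $V=(v_k)_k$, and let
$$H(u,V)=\mathbb E_kh_k(u,v_k),\qquad f_k(u)=\min_vh_k(u,v),\qquad f=\mathbb E_kf_k .$$
For a weight $\Lambda\in[1,\infty)$, we measure stationarity by
$$\mathcal R(u,V)=\|\nabla_uH(u,V)\|^2+\Lambda\,\mathbb E_k\|\nabla_vh_k(u,v_k)\|^2. \tag{1}$$
The goal is $\mathbb E\mathcal R\le\epsilon^2$. The choice $\Lambda=1$ is ordinary joint stationarity. The choice $\Lambda=\kappa^2$ controls $\|\nabla f\|^2$ (Corollary 3.4). In one *round*, the server exchanges messages with at most $K$ clients.

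### 3.2. Framework

Iterations are grouped into epochs of length $m$, a power of two. The *level* of iteration $t$ is $\ell(t)=\gcd(t,m)$. We call $t$ a *root* if $\ell(t)=m$. Otherwise its *parent* is $t^-=t-\ell(t)$. The chain $\mathcal A(t)=\{t,t^-,(t^-)^-,\dots\}$ ends at the root of the epoch. It has at most $1+\log_2(m/\ell(t))$ elements.

**Nested reconstruction.** A $\tau$-minimizer of a function is a point whose value is within $\tau$ of the infimum. Each client fixes a deterministic solver and defines $v_k^t$ to be the $\tau$-minimizer that it returns for
$$
\begin{cases}
h_k(u^t,v) & \text{if $t$ is a root},\\[2pt]
h_k(u^t,v)+\dfrac{\lambda}{2\nu_{\ell(t)}}\|v-v_k^{t^-}\|^2 & \text{otherwise},
\end{cases}
\qquad \nu_\ell=2\ell-1+\frac{\ell^{3/2}}{\sqrt m}. \tag{2}
$$
Thus $v_k^t$ is a function of $(u^s)_{s\in\mathcal A(t)}$ alone. It is defined for every client, but only sampled clients compute it.

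**Nested aggregation.** Let $G_k^t=\nabla_uh_k(u^t,v_k^t)$ and $G^t=\mathbb E_kG_k^t$. The server tracks $G^t$ along the same chains. At level $\ell$ it samples $b_\ell=\lceil90n(\ell/m)^{3/2}\rceil$ clients.

**Algorithm 1.** Input: $u^0$ and the parameters in (3) and (4). For $t=0,\dots,T-1$:

- **Step 1.** If $t$ is a root and $n=N$, select all clients. Otherwise draw $b_{\ell(t)}$ clients independently and uniformly. Send them $t$ and $(u^s)_{s\in\mathcal A(t)}$.
- **Step 2.** Each selected client solves (2) along $\mathcal A(t)$. It returns $G_k^t$ if $t$ is a root, and $G_k^t-G_k^{t^-}$ otherwise.
- **Step 3.** Let $g^t$ be the average reply, plus $g^{t^-}$ if $t$ is not a root. Set $u^{t+1}=u^t-g^t/(2L)$.

The output is $(u^s)_{s\in\mathcal A(\hat t)}$ for a uniformly random $\hat t\in\{0,\dots,T-1\}$. Any client can compute its model $(u^{\hat t},v_k^{\hat t})$ from it. We do not count the delivery of the final model as training communication.

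### 3.3. Convergence Analysis

We use three assumptions. The second is void when $\kappa=\infty$, and the third is void when $B=\infty$.

**1. Smoothness.** Each $\nabla h_k$ is $L$-Lipschitz, each $h_k(u,\cdot)$ attains its minimum, and $f(u^0)-\inf f\le\Delta$.

**2. Private Polyak–Łojasiewicz condition,** with $\kappa\in[1,\infty]$. For all $k,u,v$,
$$h_k(u,v)-f_k(u)\le\frac{\kappa}{2L}\|\nabla_vh_k(u,v)\|^2 .$$

**3. Dissimilarity,** with $B\in[1,\infty]$. For all $u,V$,
$$\mathbb E_k\|\nabla_uh_k(u,v_k)-\nabla_uH(u,V)\|^2\le B^2\big(\mathcal R(u,V)+\epsilon^2\big).$$

Put
$$Q=\frac{L\Delta}{\epsilon^2},\qquad n=\min\{N,B^2\},\qquad\chi=\min\{n,\kappa,\Lambda\}, \tag{3}$$
and assume $Q\ge1$. Let $m$ be the largest power of two not exceeding $\min\{\sqrt{n/\chi},Q\}$, and set
$$T=m\left\lceil\frac{24Q}{m}\right\rceil,\qquad \tau=\frac{\epsilon^2}{100L\Lambda},\qquad \lambda=\begin{cases}0&\kappa\le\Lambda,\\ L/\Lambda&\kappa>\Lambda.\end{cases} \tag{4}$$

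**Definition 3.1.** Let $I$ be the set of non-roots in $\{0,\dots,T-1\}$. Let $d_k^t=h_k(u^t,v_k^{t-1})-h_k(u^t,v_k^t)$ and $\theta=L\Lambda\tau T=T\epsilon^2/100$. The *shared movement* and the *private progress* are
$$X=L^2\sum_{t=1}^T\|u^t-u^{t-1}\|^2,\qquad D=2\theta+L\sum_{t=1}^T\mathbb E_kd_k^t .$$
The *private residual* and the *gradient drift* are
$$Y=\Lambda\sum_{t<T}\mathbb E_k\|\nabla_vh_k(u^t,v_k^t)\|^2,\qquad Z=\sum_{t\in I}\frac{\mathbb E_k\|G_k^t-G_k^{t^-}\|^2}{\sqrt{m\ell(t)}} .$$

A single $d_k^t$ can be negative, because $v_k^t$ is in general computed without $v_k^{t-1}$. The key fact is that the total progress still controls both the residual and the drift.

**Lemma 3.2.** On every sample path, $D\ge\theta$, $\;Y\le8D$, and $Z\le30\chi(X+D)$.

Combining this with a descent inequality and a variance bound gives the main result.

**Theorem 3.3 (Convergence).** Let Assumptions 1–3 hold, and let $1\le K\le N$. Algorithm 1 satisfies
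$$\frac1T\sum_{t<T}\mathbb E\,\mathcal R(u^t,V^t)\le\epsilon^2 .$$
It transmits $O(n+\sqrt{n\chi}\,Q)$ vectors of the size of $u$, counting both directions, and it takes
$$O\Big(Q+\frac{n+\sqrt{n\chi}\,Q}{K}\Big)$$
rounds. The hidden constants are universal.

The next statement uses the criterion of Luo et al. It needs dissimilarity only at the private minimizers, as theirs does.

**Corollary 3.4.** Let Assumptions 1 and 2 hold with $\kappa<\infty$. Suppose that $\mathbb E_k\|\nabla f_k(u)\|^2\le B^2(\|\nabla f(u)\|^2+\epsilon^2)$ for all $u$, with $B\in[1,\infty]$. Run Algorithm 1 with $(\kappa^2,6B^2,\epsilon^2/2)$ in place of $(\Lambda,B^2,\epsilon^2)$. Then $\frac1T\sum_{t<T}\mathbb E\|\nabla f(u^t)\|^2\le\epsilon^2$, at the costs in Theorem 3.3 with $\chi=\min\{n,\kappa\}$.

**Remark 3.5 (Local computation).** If $\kappa\le\Lambda$, as in Corollary 3.4, gradient descent solves (2) at a linear rate. If $h_k$ is convex in $v$, then (2) is a convex program. In the remaining case, (2) calls for approximate global minimization over the private branch, as does Step 1 of DFL.

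This call can be avoided if the server sends the whole history $u^0,\dots,u^t$. Local gradient steps then give the same bounds on rounds and uploads, with $\Delta$ replaced by $H(u^0,V^{\rm init})-\inf f$ for the private initialization $V^{\rm init}$. Appendix A.2 proves this.

### 3.4. Optimality Analysis

**Definition 3.6.** A *zero-respecting* algorithm starts at the origin with no discovered coordinates. In each round it selects at most $K$ clients by any adaptive or random rule. A selected client knows the shared coordinates discovered by anyone in earlier rounds, and its own discovered private coordinates. It evaluates $h_k$ and $\nabla h_k$ at finitely many successive points, each supported on the coordinates it knows. Every evaluation discovers the support of the gradient. The output $u$ is supported on discovered coordinates.

On losses that are strongly convex in $v$, Algorithm 1 is of this type if $u^0=0$ and its solver is gradient descent from the origin.

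**Theorem 3.7 (Lower bound).** There are universal constants $C_0,c_0>0$ with the following property. Let $n,\kappa\ge C_0$, $\;Q\ge C_0\sqrt{n/\chi}$ and $1\le K\le N$. Then there are losses satisfying Assumptions 1–3 with $u^0=0$ on which every zero-respecting algorithm that uses fewer than
$$c_0\Big(1+\frac{\sqrt{n\chi}}K\Big)Q$$
rounds outputs a point $u$ with $\|\nabla f(u)\|>\epsilon$ and with $\mathcal R(u,V)>\epsilon^2$ for every $V$. Moreover, these losses are strongly convex in $v$, the function $f$ is $L$-smooth, and $\mathbb E_k\|\nabla f_k\|^2\le n\|\nabla f\|^2$ everywhere.

In this range $n=O(\sqrt{n\chi}\,Q)$. The round bounds of Theorem 3.3 and Corollary 3.4 are therefore tight up to universal constants. All proofs are in Appendix A.

## 4. Comparison with Earlier Rates

The table gives the leading term in the number of client contacts, with exact local gradients. The SGD, SPIDER, PAGE and Natasha rows come from applying those methods to the functions $f_k$. These have upper curvature $L$ and lower curvature $-O(\kappa L)$.

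| Criterion | Method | Contacts |
|---|---|---|
| $\Vert\nabla f\Vert\le\epsilon$ | DFL (Luo et al., 2022) | bound has a non-decaying term |
| | Minibatch SGD (cf. Vaswani et al., 2019) | $nQ$ |
| | SPIDER, PAGE | $\kappa\sqrt N\,Q$ |
| | Natasha (Allen-Zhu, 2017), if $f$ is $L$-smooth | $\kappa^{1/3}N^{2/3}Q$ |
| | **Corollary 3.4** | $\sqrt{n\min\{n,\kappa\}}\,Q$ |
| $\mathcal R\le\epsilon^2$, $\Lambda=1$, $\kappa=\infty$ | FedAlt, FedAvg-P, Scaffold-P | $NQ$ or more |
| | **Theorem 3.3** | $\sqrt n\,Q$ |

**Rates.** For $B=\infty$ and $\kappa=\sqrt N$, the earlier factors are $N$, $N$ and $N^{5/6}$, and ours is $N^{3/4}$. The entry $NQ$ results from converting a guarantee with private weight $K/N$ into one with weight $1$. If gradient diversity is bounded by $\sigma^2\ge\epsilon^2$, as in Pillutla et al., then Assumption 3 holds with $B=\sigma/\epsilon$. Joint stationarity then costs $O(\sigma^2/\epsilon^2+\sigma L\Delta/\epsilon^3)$ vectors, whatever the number of clients.

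**Assumptions.** Our hypotheses and those of Luo et al. are not nested. We drop their strong convexity in the shared branch and their separate conditions on the mutual-information terms. We instead require joint smoothness of each $h_k$, and Corollary 3.4 places the Polyak–Łojasiewicz condition on $h_k(u,\cdot)$. Algorithm 1 keeps their objective and their alternation between branches, but changes the updates. The stateful methods in the table also handle noisy local gradients, which we do not treat.

## 5. Conclusion

Keeping a branch private multiplies the optimal number of client contacts by $\sqrt{\min\{n,\kappa,\Lambda\}}$, up to constants. The factor is constant for ordinary joint stationarity, and it is $\sqrt{\min\{n,\kappa\}}$ for stationarity of the DFL objective. Stateless clients attain it. Two questions remain open: whether the lower bound extends beyond zero-respecting algorithms, and whether short messages and purely local solvers can be combined for general nonconvex private branches.

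## Appendix A

### A.1. Proof of Convergence

Sums over levels run over powers of two. We use three facts about the indices.

- **(T1)** $t\in\mathcal A(s)$ if and only if $t\le s<t+\ell(t)$. The elements of $\mathcal A(s)$ have distinct levels.
- **(T2)** For a fixed $\ell<m$, the intervals $(t^-,t]$ with $\ell(t)=\ell$ are disjoint.
- **(T3)** If $t\in I$ and $\ell'<\ell(t)$, then $t-\ell'$ has level $\ell'$ and parent $t-2\ell'$.

By (T2), Cauchy–Schwarz and $\sum_{\ell<m}\sqrt{\ell/m}\le5/2$, any vectors $a^0,\dots,a^T$ satisfy
$$\sum_{t\in I}\frac{\|a^t-a^{t^-}\|^2}{\sqrt{m\ell(t)}}\le\frac52\sum_{t=1}^T\|a^t-a^{t-1}\|^2. \tag{5}$$
We also use that an $L'$-smooth function has squared gradient norm at most $2L'\tau$ at a $\tau$-minimizer. The next lemma is standard (cf. Nouiehed et al., 2019).

**Lemma A.1.** If $\kappa<\infty$, then $f_k$ is differentiable and
$$\|\nabla_uh_k(u,v)-\nabla f_k(u)\|^2\le2\kappa L\big(h_k(u,v)-f_k(u)\big)\le\kappa^2\|\nabla_vh_k(u,v)\|^2 .$$

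*Proof.* Let $v^*$ be any minimizer of $h_k(u,\cdot)$. Assumptions 1 and 2 give
$$0\le h_k(u',v^*)-f_k(u')\le\tfrac{\kappa L}2\|u'-u\|^2\quad\text{for all }u'.$$
Hence $f_k$ is differentiable at $u$, with $\nabla f_k(u)=\nabla_uh_k(u,v^*)$.

A smooth function $\varphi$ that attains its minimum and satisfies $\|\nabla\varphi\|^2\ge2\mu(\varphi-\min\varphi)$ also satisfies $\varphi-\min\varphi\ge\frac\mu2\operatorname{dist}(\cdot,\arg\min\varphi)^2$ (Karimi et al., 2016, Theorem 2 and Appendix A). Apply this with $\mu=L/\kappa$, take $v^*$ nearest to $v$, and use $\|\nabla_uh_k(u,v)-\nabla_uh_k(u,v^*)\|\le L\|v-v^*\|$. This gives the first inequality. The second is Assumption 2. ∎

**Proof of Lemma 3.2.** If $\chi=n$, then $m=1$ and $Z=0$. It therefore suffices to prove the lemma with $\min\{\kappa,\Lambda\}$ in place of $\chi$.

*Case 1: $\kappa\le\Lambda$, so $\lambda=0$.* Every $v_k^t$ is a $\tau$-minimizer of $h_k(u^t,\cdot)$. Thus $d_k^t\ge-\tau$, which gives $D\ge\theta$. Also $Y\le2\theta\le2D$.

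Split $G_k^t-G_k^{t-1}$ as
$$\big[G_k^t-\nabla f_k(u^t)\big]+\big[\nabla f_k(u^t)-\nabla_uh_k(u^t,v_k^{t-1})\big]+\big[\nabla_uh_k(u^t,v_k^{t-1})-G_k^{t-1}\big].$$
By Lemma A.1 and smoothness, the three squared norms are at most $2\kappa L\tau$, $\;2\kappa L(d_k^t+\tau)$ and $L^2\|u^t-u^{t-1}\|^2$. The inequality $\|a+b+c\|^2\le4\|a\|^2+4\|b\|^2+2\|c\|^2$ then gives
$$\|G_k^t-G_k^{t-1}\|^2\le8\kappa L(d_k^t+2\tau)+2L^2\|u^t-u^{t-1}\|^2 .$$
By (5), $Z\le20\kappa D+5X$.

*Case 2: $\kappa>\Lambda$, so $\lambda=L/\Lambda$.* For $\ell<m$, put $\tilde\nu_\ell=\nu_{2\ell}-\nu_\ell=2\ell+(2\sqrt2-1)\ell^{3/2}/\sqrt m$. Direct calculation shows that
$$1\le\nu_\ell\le3\ell,\qquad \tilde\nu_\ell\le\min\{4\ell,2\nu_\ell\},\qquad \tilde\nu_\ell-\nu_\ell\ge1+\frac{4\ell^{3/2}}{5\sqrt m},\qquad\sum_{\ell'<\ell}\tilde\nu_{\ell'}\le\nu_\ell. \tag{6}$$

Fix a client and drop the index $k$. For $t\in I$, let $z_t=v^t-v^{t^-}$ and $\ell=\ell(t)$. By (T3),
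$$v^{t-1}-v^{t^-}=\sum_{\ell'<\ell}z_{t-\ell'}.$$
Compare $v^t$ with the candidate $v^{t-1}$ in (2). Then apply weighted Cauchy–Schwarz with the last inequality of (6):
$$d^t+\tau\ge\frac{\lambda}{2\nu_\ell}\Big(\|z_t\|^2-\|v^{t-1}-v^{t^-}\|^2\Big)\ge\frac\lambda2\Big(\frac{\|z_t\|^2}{\nu_\ell}-\sum_{\ell'<\ell}\frac{\|z_{t-\ell'}\|^2}{\tilde\nu_{\ell'}}\Big).$$
At a root, $d^t+\tau\ge0$. An index $s\in I$ occurs in a subtracted sum at most once, namely for $t=s+\ell(s)$. Summing over $t$ gives
$$\sum_{t=1}^T(d^t+\tau)\ge\sum_{t\in I}J^t,\qquad J^t:=\frac\lambda2\Big(\frac1{\nu_{\ell(t)}}-\frac1{\tilde\nu_{\ell(t)}}\Big)\|z_t\|^2\ge0 .$$
Averaging over clients, we obtain
$$D\ge\theta+L\sum_{t\in I}\mathbb E_kJ_k^t\ge\theta. \tag{7}$$
The first three inequalities of (6) give
$$J^t\ge\frac{\lambda\|z_t\|^2}{4\nu_\ell^2}\qquad\text{and}\qquad J^t\ge\frac{\lambda\|z_t\|^2}{30\sqrt{m\ell}}. \tag{8}$$

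The objective in (2) is $2L$-smooth. For $t\in I$ we therefore have $\|\nabla_vh(u^t,v^t)+\lambda z_t/\nu_\ell\|^2\le4L\tau$. The first bound in (8) yields
$$\|\nabla_vh(u^t,v^t)\|^2\le8\lambda J^t+8L\tau.$$
At a root, the left side is at most $2L\tau$. Since $\Lambda\lambda=L$, inequality (7) gives $Y\le8D$.

Finally, smoothness gives $\|G_k^t-G_k^{t^-}\|^2\le L^2\|u^t-u^{t^-}\|^2+L^2\|z_t\|^2$. By (5), (7) and the second bound in (8), $Z\le\frac52X+30\Lambda D$. ∎

**Proof of Theorem 3.3.** Write
$$\mathcal R_t=\mathcal R(u^t,V^t),\qquad \Sigma=\sum_{t<T}\mathcal R_t,\qquad \xi^t=g^t-G^t,\qquad \Xi=\sum_{t<T}\|\xi^t\|^2.$$
The algorithm has finitely many sample paths, so all expectations are finite.

*Descent.* Smoothness and the identity $2\langle G^t,g^t\rangle=\|G^t\|^2+\|g^t\|^2-\|\xi^t\|^2$ give
$$H(u^{t+1},V^t)\le H(u^t,V^t)-\frac{\|G^t\|^2}{4L}+\frac{\|\xi^t\|^2}{4L}-\frac L2\|u^{t+1}-u^t\|^2 .$$
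Also $H(u^{t+1},V^{t+1})=H(u^{t+1},V^t)-\mathbb E_kd_k^{t+1}$, and $H(u^0,V^0)-H(u^T,V^T)\le\Delta+\tau$. Sum over $t$, multiply by $4L$, and use $L\tau\le\theta$:
$$\sum_{t<T}\|G^t\|^2+2X+4D\le4L\Delta+12\theta+\Xi. \tag{9}$$

*Variance.* Let $\zeta^t=\xi^t$ at roots and $\zeta^t=\xi^t-\xi^{t^-}$ elsewhere. The vectors $G_k^s$ with $s\le t$ are determined, for all $k$, before the clients of iteration $t$ are drawn. Hence the $\zeta^t$ are martingale differences. Since $\xi^s=\sum_{t\in\mathcal A(s)}\zeta^t$, fact (T1) gives
$$\mathbb E\,\Xi=\sum_{t<T}\ell(t)\,\mathbb E\|\zeta^t\|^2.$$
The non-roots contribute at most
$$\mathbb E\sum_{t\in I}\frac{\ell(t)}{b_{\ell(t)}}\mathbb E_k\|G_k^t-G_k^{t^-}\|^2\le\frac{m^2}{90n}\mathbb EZ .$$

If $n=N$, the roots contribute nothing. Otherwise $n=B^2$. Let $r(s)$ be the root of the epoch containing $s$. Apply Cauchy–Schwarz along $\mathcal A(s)$ with the weights $(\ell/m)^{3/2}$, whose sum over $\ell<m$ is below $1$. With (T1), this gives
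$$\sum_{s<T}\mathbb E_k\|G_k^s-G_k^{r(s)}\|^2\le\sum_{t\in I}\ell(t)\Big(\frac m{\ell(t)}\Big)^{3/2}\mathbb E_k\|G_k^t-G_k^{t^-}\|^2=m^2Z .$$
Assumption 3 at iteration $s$ gives
$$\mathbb E_k\|G_k^{r(s)}-G^{r(s)}\|^2\le2B^2(\mathcal R_s+\epsilon^2)+2\,\mathbb E_k\|G_k^s-G_k^{r(s)}\|^2 .$$
Sum this over $s<T$, which counts each root $m$ times, and divide by $b_m\ge90B^2$. The roots thus contribute at most $\frac1{45}(\mathbb E\Sigma+T\epsilon^2)+\frac{2m^2}{90n}\mathbb EZ$.

By Lemma 3.2 and $m^2\chi\le n$, in both cases
$$\mathbb E\,\Xi\le\frac{\mathbb E\Sigma+T\epsilon^2}{45}+\mathbb E(X+D). \tag{10}$$

*Stationarity.* Lemma 3.2 gives $\Sigma=\sum_{t<T}\|G^t\|^2+Y\le\frac83\big(\sum_{t<T}\|G^t\|^2+3D\big)$. Insert (10) into (9) and use $T\ge24Q$:
$$\Big(\frac38-\frac1{45}\Big)\mathbb E\Sigma\le\Big(\frac16+\frac{12}{100}+\frac1{45}\Big)T\epsilon^2 .$$
The left coefficient exceeds $1/3$ and the right one is below $1/3$. Hence $\mathbb E\Sigma\le T\epsilon^2$.

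*Communication.* A root costs $O(n)$ vectors. For $1\le i\le\log_2m$, an epoch has $2^{i-1}$ iterations of level $m2^{-i}$. Each of them contacts at most $90n2^{-3i/2}+1$ clients, and each contact moves at most $i+2$ vectors. Since $m^2\le n$, an epoch costs
$$O(n)+\sum_{i=1}^{\log_2m}(i+2)\big(45n2^{-i/2}+2^{i-1}\big)=O(n)$$
vectors. We have $T\le25Q$ and $m>\frac12\min\{\sqrt{n/\chi},Q\}$. So there are at most $50(1+Q\sqrt{\chi/n})$ epochs, and the total is $O(n+\sqrt{n\chi}\,Q)$ vectors. An iteration with $b$ contacts takes at most $1+b/K$ rounds, which gives the round bound. ∎

### A.2. Proofs of Corollary 3.4 and Remark 3.5

**Corollary 3.4.** With $\Lambda=\kappa^2$, Lemma A.1 bounds $\mathbb E_k\|\nabla_uh_k-\nabla f_k\|^2$ by the second term of (1). Therefore $\|\nabla f\|^2\le2\mathcal R$, and
$$\mathbb E_k\|\nabla_uh_k\|^2\le2B^2(2\mathcal R+\epsilon^2)+2\mathcal R\le6B^2(\mathcal R+\epsilon^2/2).$$
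So Assumption 3 holds with the stated parameters. Theorem 3.3 bounds the average of $\mathbb E\mathcal R_t$ by $\epsilon^2/2$, and the claim follows. ∎

**Remark 3.5.** Let $\kappa>\Lambda$ and $\lambda=L/\Lambda$. Replace (2) by the following rule, in which gradient descent uses the step $1/(2L)$ and stops once the squared gradient norm is at most $4L\tau$.

- Obtain $v_k^0$ by gradient descent on $h_k(u^0,\cdot)$ from $v_k^{\rm init}$.
- For $t\ge1$, obtain $v_k^t$ by gradient descent on $h_k(u^t,\cdot)+\frac\lambda2\|\cdot-v_k^{t-1}\|^2$ from $v_k^{t-1}$.

Each run terminates because its objective is smooth and bounded below. Monotonicity of gradient descent gives $d_k^t\ge\frac\lambda2\|v_k^t-v_k^{t-1}\|^2$. Hence, for $t\ge1$,
$$\|\nabla_vh_k(u^t,v_k^t)\|^2\le4\lambda d_k^t+8L\tau,\qquad\|G_k^t-G_k^{t-1}\|^2\le L^2\|u^t-u^{t-1}\|^2+2\Lambda Ld_k^t .$$
It follows that $D\ge2\theta$, $\;Y\le4D$ and, by (5), $Z\le\frac52X+5\Lambda D$. So Lemma 3.2 holds for this rule.

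The iterate $v_k^t$ is a deterministic function of $u^0,\dots,u^t$, and $H(u^0,V^0)\le H(u^0,V^{\rm init})$. The proof of Theorem 3.3 therefore applies, except for the count of downloaded vectors. ∎

### A.3. Proof of Optimality

Here $C$ denotes universal constants, and auxiliary notation is local to this section. Fix integers $M\ge1$ and $420\le p\le N$, and a real $\rho$ with $1\le\rho^2\le\min\{p,\Lambda\}$. Put $a=\rho/\sqrt p\le1$, and write $\mathbb E_i=\frac1p\sum_{i=1}^p$. Until Step 6, assume that $p$ divides $N$. Give each client a type $i(k)\in\{1,\dots,p\}$, with all types equally frequent.

Fix two $C^\infty$ functions:

- an odd function $s$ with $s(t)=t$ on $[-1,1]$, $\;0\le s'\le1$, $\;|s''|\le1$ and $|s|\le2$;
- a function $\Theta$ with $\Theta=0$ on $(-\infty,1]$, $\;\Theta=1$ on $[2,\infty)$ and $0\le\Theta'\le2$.

Let $s_r(t)=rs(t/r)$, $\;\psi=s_{210}$, $\;S=s_{1000}$ and $\Gamma(t)=4\Theta(t-2)$. Define $P$ by $P(0)=0$ and $P'(t)=53\big(\Theta(t-1)-\Theta(t-3)\big)$. Thus $\Gamma$ rises from $0$ to $4$ on $[3,4]$. The derivative $P'$ is nonnegative, vanishes outside $[2,5]$, and equals $53$ on $[3,4]$.

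**Step 1: the chain.** The shared variable is $x=(x_1,\dots,x_M)$, with blocks $x_j\in\mathbb R^p$. Put $y_{ji}=\sqrt p\,x_{ji}$, $\;q_j=\mathbb E_i\psi(y_{ji})$ and $q_0=5$. As a function of $x$, each $q_j$ satisfies $|q_j|\le420$, $\;\|\nabla q_j\|\le1$ and $\|\nabla^2q_j\|\le1$. Define
$$F(x)=\frac12\|x\|^2-\sum_{j=1}^M\big[P(q_j)+\Gamma(q_{j-1})s_3(q_j)\big].$$
Then $F(0)=0$ and $F\ge-183M$. The partial derivatives are given by
$$\sqrt p\,\frac{\partial F}{\partial x_{ji}}=y_{ji}-A_j\psi'(y_{ji}),\qquad A_j=P'(q_j)+\Gamma(q_{j-1})s_3'(q_j)+\Gamma'(q_j)s_3(q_{j+1}), \tag{11}$$
where the last term is absent for $j=M$. We have $|A_j|\le53+4+48=105$. So the map $t\mapsto t-A_j\psi'(t)$ has slope at least $1/2$ and vanishes at $t=A_j$.

Write $\gamma_j=\|\nabla_{x_j}F\|$ and $\gamma_0=0$. The slope bound gives $\mathbb E_i(y_{ji}-A_j)^2\le4\gamma_j^2$. Since $\psi$ is 1-Lipschitz and fixes $A_j$,
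$$|q_j-A_j|\le2\gamma_j,\qquad\mathbb E_i(y_{ji}-q_j)^2\le16\gamma_j^2. \tag{12}$$

We claim that
$$q_{j-1}>3\ge q_j\quad\Longrightarrow\quad\max\{\gamma_{j-1},\gamma_j\}\ge\tfrac12. \tag{13}$$
If $q_{j-1}\le4$, then $j\ge2$ and $A_{j-1}\ge53-48\ge q_{j-1}+1$. If $q_{j-1}>4$, then $\Gamma'(q_j)=0$ and $A_j\ge4s_3'(q_j)\ge q_j+1$. The last inequality holds because $s_3'=1$ on $[-3,3]$ and $s_3'\ge0$ everywhere. In both cases (12) proves the claim. Since $q_0=5$, it follows that
$$q_M\le3\quad\Longrightarrow\quad\|\nabla F(x)\|\ge\tfrac12. \tag{14}$$

**Step 2: the masks.** Define
$$c_j(x)=(1-\Theta(q_j))\Gamma(q_{j-1})-a\Theta(q_j)q_j .$$
Then $|c_j|\le424$. Each $c_j$ depends only on blocks $j-1$ and $j$, and its gradient and Hessian have norm at most $C$. We claim that
$$\sum_j\mathbb E_i(c_j+ay_{ji})^2\le C\|\nabla F\|^2. \tag{15}$$
To see this, write
$$c_j+ay_{ji}=a(y_{ji}-q_j)+(1-\Theta(q_j))\big(\Gamma(q_{j-1})+aq_j\big).$$
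The first term is controlled by (12). For the second there are three cases.

- If $q_j\ge2$, it vanishes.
- If $q_j<2$ and $q_{j-1}\le3$, then $\Gamma(q_{j-1})=A_j=0$. Its absolute value is at most $|q_j|\le2\gamma_j$.
- If $q_j<2$ and $q_{j-1}>3$, its absolute value is at most $424\le848\max\{\gamma_{j-1},\gamma_j\}$, by (13).

Squaring and summing over $j$ proves (15).

**Step 3: the losses.** For $|c|<500$ and $z\in\mathbb R$, let
$$\phi(w;c,z)=\tfrac12w^2-cS(w)-zw.$$
Its second derivative in $w$ lies in $[\frac12,\frac32]$. Let $w^*(c,z)$ be its minimizer and $\phi^*(c,z)$ its minimum. Evaluating $\partial_w\phi$ at $w=c$ and at $w=0$ gives
$$w^*(c,0)=c,\qquad|w^*(c,z)|\le2|c+z|. \tag{16}$$
By implicit differentiation, $w^*$ is smooth and both of its partial derivatives are bounded by $2$. Also $\nabla\phi^*=(-S(w^*),-w^*)$. Hence $\partial_c\phi^*$ and $\nabla^2\phi^*$ are bounded by $C$.

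The private variable is $v\in\mathbb R^M$. Define
$$h_k(x,v)=aF(x)+\sum_{j=1}^M\Big[\phi\big(v_j/\rho;\,c_j,\,ay_{j,i(k)}\big)-\mathbb E_i\phi^*(c_j,ay_{ji})\Big]. \tag{17}$$
This function is $\frac1{2\rho^2}$-strongly convex in $v$. Minimizing over $v$ and averaging over $k$ cancels the sum, so $f=aF$.

Each $h_k$, and also $f$, is $L_0$-smooth for a universal constant $L_0$. Indeed, these functions are sums over $j$ of terms that depend only on $(x_{j-1},x_j,v_j)$. So it suffices to bound the Hessian of each term.

- The terms of $F$, the term $v_j^2/(2\rho^2)$ and the product $c_jS(v_j/\rho)$ have bounded Hessians by the bounds above.
- The coupling $ay_{j,i(k)}v_j/\rho$ equals $x_{j,i(k)}v_j$.
- Along a unit vector $\delta$, the second derivative of $\mathbb E_i\phi^*(c_j,ay_{ji})$ has absolute value at most $C\,\mathbb E_i(1+a^2p\,\delta_{ji}^2)\le2C$.

**Step 4: stationarity and dissimilarity.** Fix $(x,V)$. Put $w_{kj}=v_{kj}/\rho$ and $w^*_{ji}=w^*(c_j,ay_{ji})$, and let $e_{ji}$ be the standard basis vectors of the shared space. Differentiating (17) gives
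$$\nabla_xh_k-\nabla f=\sum_j\big[\mathbb E_iS(w_{ji}^*)-S(w_{kj})\big]\nabla c_j+\rho\sum_j\big[\mathbb E_i(w_{ji}^*e_{ji})-w_{kj}e_{j,i(k)}\big]. \tag{18}$$
Let $W^2=\mathbb E_k\sum_j(w_{kj}-w^*_{j,i(k)})^2$ and $W_*^2=\sum_j\mathbb E_i(w_{ji}^*)^2$. Strong convexity and $\rho^2\le\Lambda$ give the first bound below, and (15) and (16) give the second:
$$W^2\le4\rho^2\,\mathbb E_k\|\nabla_vh_k\|^2\le4\mathcal R,\qquad W_*^2\le C\|\nabla f\|^2/a^2. \tag{19}$$

By Step 2, $\|\sum_j\alpha_j\nabla c_j\|\le C\|\alpha\|$ for every $\alpha\in\mathbb R^M$. Average (18) over $k$. The first sum then has norm at most $CW$, because $S$ is 1-Lipschitz. In the second, coordinate $(j,i)$ is $\rho/p$ times the average of $w_{ji}^*-w_{kj}$ over the clients of type $i$. Its norm is therefore at most $aW$. Hence $\|\nabla_xH-\nabla f\|\le CW$, and (19) gives
$$\|\nabla f(x)\|^2\le C\,\mathcal R(x,V). \tag{20}$$

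Next take squared norms in (18) before averaging. Since $|S(w)|\le|w|$,
$$\mathbb E_k\|\nabla_xh_k-\nabla f\|^2\le C\rho^2(W^2+W_*^2).$$
Using (19), (20) and $\rho^2\le\rho^2/a^2=p$, we obtain a universal constant $C_1\ge1$ with
$$\mathbb E_k\|\nabla_xh_k\|^2\le C_1p\,\mathcal R(x,V). \tag{21}$$
So Assumption 3 holds if $C_1p\le n$. At the private minimizers, (21) reads $\mathbb E_k\|\nabla f_k\|^2\le C_1p\|\nabla f\|^2$.

**Step 5: slow discovery.** Let $\beta=\lfloor p/420\rfloor\ge1$. Call a block *sparse* if it has at most $\beta$ nonzero entries.

Suppose block $j$ is sparse. Then $|q_j|\le1$, so $c_j=A_j=\Gamma(q_{j-1})$, and every mask has zero gradient with respect to $x_j$. Suppose also that $x_{ji}=0$. Then (11) gives $\partial f/\partial x_{ji}=-\rho c_j/p$, and (16) gives $w_{ji}^*=c_j$. These two contributions cancel in (18), which leaves
$$\frac{\partial h_k}{\partial x_{ji}}=-v_{kj}\,\mathbf 1\{i=i(k)\}. \tag{22}$$

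Let $r_j$ be the first round after which at least $\beta$ coordinates of block $j$ have been discovered, and let $r_0=0$. At the start of a round $r\le r_j$, at most $\beta-1$ of them are known. By (22) and induction on its queries, a selected client can add only the coordinate $(j,i(k))$. So block $j$ is sparse at every query in these rounds, and each of these rounds discovers at most $K$ of its coordinates.

Now let $j<M$, and consider a query in one of these rounds with $x_{j+1}=0$ and $v_{k,j+1}=0$. There $c_{j+1}=\Gamma(q_j)=0$, so $\partial h_k/\partial v_{j+1}=0$. Equation (22) for block $j+1$ gives $\nabla_{x_{j+1}}h_k=0$. By induction on queries, no coordinate of block $j+1$ and no $v_{k,j+1}$ is discovered through round $r_j$.

Consequently $r_j\ge r_{j-1}+\lceil\beta/K\rceil$ for all $j\ge1$. After fewer than $M\lceil\beta/K\rceil$ rounds, block $M$ of the output is sparse. By (14) and (20), the output then satisfies
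$$\|\nabla f(x)\|\ge a/2,\qquad\mathcal R(x,V)\ge a^2/C\quad\text{for every }V. \tag{23}$$

**Step 6: scaling.** If $p$ does not divide $N$, use (17) for the first $p\lfloor N/p\rfloor\ge N/2$ clients, and give the others the loss $\frac12\|v\|^2$. These clients discover nothing. The function $f$ is multiplied by a factor in $[\frac12,1]$, and the constants in (20), (21) and (23) change by a factor of at most $4$. We enlarge $C_1$ accordingly.

Replace each $h_k$ by $\frac{L\alpha^2}{L_0}h_k(u/\alpha,v/\alpha)$, where $\alpha=C_2\epsilon/(La)$ and $C_2$ is a large universal constant. The new losses have the following properties.

- They are $L$-smooth, and so is $f$.
- They satisfy Assumption 2 if $2L_0\rho^2\le\kappa$.
- They satisfy (21), since all gradients are scaled by the same factor.
- The bounds (23) become $\|\nabla f\|>\epsilon$ and $\mathcal R>\epsilon^2$.
- The initial gap is at most $183ML\alpha^2a/L_0\le C_3M\epsilon^2/(La)$, with $C_3$ universal.

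Take $M=\lfloor aQ/C_3\rfloor$, so that the gap is at most $\Delta$. If $aQ\ge C_3$, the number of rounds needed is at least
$$\frac{aQ}{2C_3}\left\lceil\frac\beta K\right\rceil. \tag{24}$$

We make two choices of $(p,\rho)$. For $C_0$ large enough, the hypotheses of the theorem ensure that both satisfy all the constraints above.

1. Take $p=\lfloor n/C_1\rfloor$ and $\rho^2=\min\{p,\Lambda,\kappa/(2L_0)\}$. Then $a$ is of order $\sqrt{\chi/n}$ and $\beta$ is of order $n$. So (24) is $\Omega(\sqrt{n\chi}\,Q/K)$.
2. Take $p=420$ and $\rho=1$. Then (24) is $\Omega(Q)$.

The instance with the larger of the two bounds proves Theorem 3.7. ∎
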